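# A Short Convergence Proof for the Klabjan–Adelman Ridge Function Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Klabjan and Adelman for their ridge function algorithm. The setting is a communicating deterministic semi-Markov decision process with average cost criterion, Euclidean states, a compact state-action set, and their continuity and positivity conditions. The theorem states that if the generated breakpoint triples have a nondegenerate accumulation point, then along a subsequence the primal measures converge weakly to an optimal measure, and the upper limit of the normalized dual functions is optimal. The central step is one inequality, which compares hat functions generated in two different iterations. The proof uses no semi-infinite or infinite dimensional strong duality and no structure theory of ridge functions.

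## 1 Introduction

The average cost problem for a Markov decision process can be written as a linear program, Manne (1960). On a continuous state space this program is infinite, and a common remedy, due to Schweitzer and Seidmann (1985), is to restrict the value function to the span of finitely many basis functions. For deterministic semi-Markov decision processes (SMDPs), Klabjan and Adelman (2007) let the algorithm choose these functions. Each iteration adds hat functions on which the current primal solution most violates flow balance. Their main result, Theorem 7, gives convergence to optimal solutions along a subsequence, provided that the generated breakpoint triples accumulate at a triple of distinct points. We refer to their paper as KA and use the numbering of its version of July 11, 2006.

Adelman and Klabjan (2012) implement a variant of the method for joint replenishment, and Adelman *et al.* (2025) carry the flow imbalance criterion over to revenue management. For discounted problems, Pakiman *et al.* (2020) sample basis functions at random, while Fathi and Lee (2026) generate them with the Bellman operator. We know of no proof of the convergence theorem other than the original one.

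That proof needs considerable preparation. A long geometric argument bounds the weights of a bounded ridge function (KA, Theorem 4 and Appendix C). The bound enters a duality theory for semi-infinite programs (Theorem 5), which in turn supports an error estimate for row generation (Proposition 4). The passage to the limit then draws on the strong duality theorem of Adelman and Klabjan (2005), a density theorem for ridge functions (Theorem 3), and a theorem of Langen (1981) on integrals in which both integrand and measure vary.

In this paper we prove the theorem under a subset of the assumptions of KA, and we use none of these results. The main idea is the following. The current primal solution is balanced on every hat generated earlier, so it is nearly balanced on any hat that is uniformly close to an earlier one. If the newly generated hat is of this kind, then the solution is nearly balanced on all admissible hats, because the new hat is nearly the worst of them. This is inequality (11) below. It remains to see that hats detect flow balance, which is easy because wide hats are ramps on the state space. The only strong duality we need is that of finite linear programs, and the bound on the weights reduces to the continuity of a linear map in finite dimensions.

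The individual devices are classical. Comparing two terms of a convergent subsequence is the standard argument for the cutting plane methods of Cheney and Goldstein (1959) and Kelley (1960). Identifying a measure from half-spaces goes back to Cramér and Wold (1936), and Cybenko (1989, 1992) applies it to ridge functions. From KA we keep the summation of dual constraints along paths, the bound on the total mass, and the scheme of taking a weak limit in the primal and an upper limit in the dual. Our contribution is to show that these suffice.

Section 2 states the linear programs and the assumptions, and Section 3 gives the facts we need about hats. Section 4 shows that each iteration of the algorithm can be carried out. The convergence theorem is stated and proved in Section 5.

## 2 Overview of the Linear Programs

### 2.1 Formulation

Let $X\subseteq\mathbb R^q$ be the state space, $A$ a Borel action space, and $K\subseteq X\times A$ the set of admissible state-action pairs. Every state has an admissible action. A pair $(x,a)\in K$ has a real cost $c(x,a)$, a duration $\tau(x,a)$, and a successor state $s(x,a)\in X$. For $v:X\to\mathbb R$ we define a function on $K$ by
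$$\Delta v(x,a)=v(x)-v(s(x,a)).$$
For a finite nonnegative Borel measure $\mu$ on $K$, let $\mu_1$ and $\mu_2$ be its images under $(x,a)\mapsto x$ and $s$, respectively. For bounded measurable $v$ we have
$$\int_K\Delta v\,d\mu=\int_X v\,d\mu_1-\int_X v\,d\mu_2. \tag{1}$$
The primal and dual programs are
$$\min\Big\{\int c\,d\mu\ :\ \int\tau\,d\mu=1,\ \ \mu_1=\mu_2,\ \ \mu\ge0\text{ finite}\Big\}, \tag{P}$$
$$\max\big\{\rho\ :\ \tau\rho+\Delta u\le c\text{ on }K,\ \ \rho\in\mathbb R,\ \ u\text{ bounded and measurable}\big\}. \tag{D}$$
The condition $\mu_1=\mu_2$ is called *flow balance*. Integrating the dual constraint and using (1) gives *weak duality*: $\rho\le\int c\,d\mu$ for all feasible $\mu$ and $(\rho,u)$.

### 2.2 Assumptions

The following assumptions hold throughout.

**Assumption A1.** *$K$ is compact, $s$ and $\tau$ are continuous, and $c$ is lower semi-continuous.*

In particular $X$, the projection of $K$, is compact.

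**Assumption A2.** *We have $c\ge0$, $\tau\ge0$ and $c+\tau\ge1$ on $K$, and $\tau(p_0)>0$ for some $p_0\in K$.*

**Assumption A3.** *There are constants $C,\Gamma\ge0$ such that every state can be reached from every other state by a finite path of admissible pairs with total cost at most $C$ and total duration at most $\Gamma$.*

These follow from Assumptions B1–B10 of KA. Assumption A1 and the inequalities in A2 are contained in B1–B3, B6 and B7. If $\tau$ vanished identically, then $c\ge1$ and every average cost would be infinite, contrary to B5. Assumption A3 is B8 for target sets with one element. We do not need $X$ to be convex or full-dimensional, or the range of $c$ to be compact.

## 3 Ridge Functions

Let $r\in\mathbb R^q$ be a *ridge vector* and $b=(b_1,b_2,b_3)$ a triple of *breakpoints* with $b_1<b_2<b_3$. Writing $rx$ for the inner product, we define the *hat* $h_{r,b}$ on $X$ by
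$$h_{r,b}(x)=H_b(rx),\qquad H_b(y)=\max\Big\{0,\ \min\Big\{\frac{y-b_1}{b_2-b_1},\ \frac{b_3-y}{b_3-b_2}\Big\}\Big\}. \tag{2}$$
Fix $\Omega>0$; KA take $\Omega=\sqrt q\,\operatorname{diam}(X)$. The pair $(r,b)$ is *admissible* if $\|r\|_\infty\le1$, $|b_2|\le\Omega$ and $|b_1|,|b_3|\le\Omega+1$.

A *collection* consists of finitely many ridge vectors, each with a finite set of breakpoints. Its hats are the $h_{r,b}$ in which $b$ consists of three consecutive breakpoints of $r$. Their span $V$ is the space of *ridge functions* of the collection. To *insert* $(r,b)$ means to add $r$ if it is absent, and to add $b_1,b_2,b_3$ to its breakpoints.

For a fixed $r$, the functions $H_b$ on consecutive triples span all continuous functions that are affine between consecutive breakpoints and vanish outside the extreme ones. Therefore
$$\text{inserting }(r,b)\text{ can only enlarge }V,\text{ and afterwards }h_{r,b}\in V. \tag{3}$$
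This remains true if further breakpoints are added, such as the outer ones that KA keep beyond $\pm\Omega$.

We next show that hats determine a measure. It suffices to use the admissible pairs
$$\mathcal R=\big\{(r,(t,\Omega,\Omega+1))\ :\ \|r\|_\infty\le1,\ |t|\le\Omega/2\big\}.$$

**Lemma 1.** Let $\mu$ be a finite nonnegative measure on $K$. If $\int\Delta h_{r,b}\,d\mu=0$ for every $(r,b)\in\mathcal R$, then $\mu_1=\mu_2$.

*Proof.* Let $r\in\mathbb R^q$ and $t\in\mathbb R$ be arbitrary. For small $\lambda>0$ the pair $(\lambda r,(\lambda t,\Omega,\Omega+1))$ lies in $\mathcal R$ and $\lambda rx\le\Omega$ on $X$. Its hat is then $\lambda(rx-t)^+/(\Omega-\lambda t)$. By (1), every ramp $(rx-t)^+$ thus has the same integral under $\mu_1$ and $\mu_2$.

As $k\to\infty$, the functions $k[(rx-t)^+-(rx-t-1/k)^+]$ increase to the indicator of $\{rx>t\}$. Hence $rx$ has the same distribution under both measures, so that $\int e^{irx}d\mu_1=\int e^{irx}d\mu_2$ for every $r$. A finite measure on $\mathbb R^q$ is determined by its characteristic function, see e.g. Billingsley (1995, Section 29). □

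## 4 Finding the Weights

In this section the collection is fixed. Let $\phi_1,\dots,\phi_m$ be its hats and write $u_w=\sum_jw_j\phi_j$. Given $B>0$ and a finite set $S\subseteq K$, the *restricted master problem* is
$$\max\big\{\rho\ :\ \tau\rho+\Delta u_w\le c\text{ on }S,\ \ \|w\|_\infty\le B\big\}. \tag{RMP}$$
We use the sign convention of (D); display (6b) of KA corresponds to replacing $w$ by $-w$. The point $(0,0)$ is feasible, and the optimal value is finite exactly when $S$ contains a pair with $\tau>0$. The row generation procedure of KA, with tolerance $\delta>0$, is as follows.

> **Algorithm 1: Row generation**
>
> 1. Choose a finite $S\subseteq K$ that contains a pair with $\tau>0$.
> 2. Find an optimal solution $(\rho,w)$ of (RMP), and put $\pi=c-\tau\rho-\Delta u_w$.
> 3. Choose a nonempty finite $\bar S\subseteq K$ on which $\pi\le\inf_K\pi+\delta/2$.
> 4. If $\pi\ge-\delta$ on $\bar S$, return $(\rho,w)$. Otherwise add $\bar S$ to $S$ and go to step 2.

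**Proposition 1.** Let $\eta=3\delta/2$.

(a) Algorithm 1 terminates, and its output satisfies
$$\rho\ge0,\qquad\tau\rho+\Delta u_w\le c+\eta\quad\text{on }K. \tag{4}$$

(b) Suppose that $B$ exceeds a threshold that depends only on the SMDP, the collection and $\delta$. Then optimal multipliers of the rows $S$ in the last (RMP), viewed as point masses, form a nonnegative measure $\gamma$ with
$$\int\tau\,d\gamma=1,\qquad\int\Delta v\,d\gamma=0\ \text{ for all }v\in V,\qquad\int c\,d\gamma=\rho. \tag{5}$$

The proof uses the following estimate, which is needed again in Section 5.

**Lemma 2.** If $\rho,\eta\ge0$ and $\tau\rho+\Delta u\le c+\eta$ on $K$, then for all $x,y\in X$
$$|u(x)-u(y)|\le U(\eta):=C+\eta(C+\Gamma).$$

*Proof.* By A2 we have $\Delta u\le c+\eta(c+\tau)$. Summing along the path from $x$ to $y$ given by A3 yields $u(x)-u(y)\le U(\eta)$. Now exchange $x$ and $y$. □

*Proof of Proposition 1.* (a) Let $(\rho^k,w^k)$ be the successive solutions and put $f_k=\tau\rho^k+\Delta u_{w^k}$. Since $0\le\rho^k\le\rho^1$ and $\|w^k\|_\infty\le B$, the $f_k$ lie in a bounded subset of a finite dimensional space of continuous functions.

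If pass $k$ is not the last, it adds a pair at which $f_k>c+\delta$. At that pair $f_l\le c$ for every $l>k$, and so $\|f_k-f_l\|_\infty>\delta$. An infinite sequence of this kind would have no convergent subsequence, so the algorithm terminates. At termination, steps 3 and 4 give $\inf_K\pi\ge-3\delta/2$, which proves (4).

(b) The linear map $w\mapsto\Delta u_w$ has a linear right inverse on its range. The range is finite dimensional, so this inverse has a finite norm $\kappa$ with respect to the supremum norms. Let $B>\kappa U(\eta)$.

By (4) and Lemma 2 the output satisfies $\|\Delta u_w\|_\infty\le U(\eta)$. Hence there is $w'$ with $\Delta u_{w'}=\Delta u_w$ and $\|w'\|_\infty<B$. Then $(\rho,w')$ is an optimal solution of the last (RMP) at which no bound on the weights is active. By complementary slackness the multipliers of these bounds vanish. The equations in (5) are now the dual constraint for $\rho$, the dual constraints for $w$, and the equality of optimal values in a finite linear program. □

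## 5 The Algorithm and Its Convergence

Let $\delta_n$ and $\epsilon_n$ be positive numbers tending to zero, and put $\eta_n=3\delta_n/2$. The algorithm of KA starts from an arbitrary collection, possibly empty. We denote by $V_n$ the space of ridge functions at the start of iteration $n$.

> **Algorithm 2: Ridge function generation.** For $n=0,1,2,\dots$:
>
> 1. Run Algorithm 1 with tolerance $\delta_n$. Let $\rho_n$ be the value, $u_n$ the ridge function, and $\gamma_n$ the corresponding finitely supported nonnegative measure satisfying (5).
> 2. Choose a nonempty finite set $G_n$ of admissible pairs $(r,b)$, each satisfying
> $$\Big|\int\Delta h_{r,b}\,d\gamma_n\Big|\ \ge\ \sup_{(r',b')\text{ admissible}}\Big|\int\Delta h_{r',b'}\,d\gamma_n\Big|-\epsilon_n. \tag{6}$$
> 3. Insert the pairs of $G_n$ into the collection.

Step 1 can be carried out by Proposition 1. Step 2 can be carried out because the supremum is at most $\gamma_n(K)$ and $\epsilon_n>0$; the supremum need not be attained. Adding a constant to $u_n$ does not change $\Delta u_n$. As in the proof of KA, we fix $\tilde x\in X$ and normalize $u_n(\tilde x)=0$.

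From step 1 we use only the relations
$$\rho_n\ge0,\qquad\tau\rho_n+\Delta u_n\le c+\eta_n\quad\text{on }K, \tag{7}$$
$$\int\tau\,d\gamma_n=1,\qquad\int c\,d\gamma_n\le\rho_n, \tag{8}$$
$$\int\Delta v\,d\gamma_n=0\quad\text{for all }v\in V_n. \tag{9}$$
The next theorem therefore applies to every run of the algorithm, however the bounds $B$ and the primal solutions are selected. It is Theorem 7 of KA.

**Theorem 1.** Assume A1–A3. Suppose that for $n$ in some infinite set of iterations there are $(r^n,b^n)\in G_n$ such that $b^n\to\tilde b$ with $\tilde b_1<\tilde b_2<\tilde b_3$. Then there is a subsequence $n_1<n_2<\cdots$ such that

1. $\gamma_{n_k}$ converges weakly to an optimal solution $\mu$ of (P), and
2. $\rho_{n_k}$ converges to $\rho^*=\int c\,d\mu$, and $(\rho^*,u)$ with $u=\limsup_k u_{n_k}$ is an optimal solution of (D).

Here weak convergence means convergence of the integrals of all continuous functions on $K$. We use two textbook facts about nonnegative measures on a compact metric space, see e.g. Billingsley (1968). A sequence with bounded total mass has a weakly convergent subsequence. If $\gamma_k\to\mu$ weakly and $f\ge0$ is lower semi-continuous, then $\int f\,d\mu\le\liminf_k\int f\,d\gamma_k$.

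*Proof of Theorem 1.* We first bound the iterates. Let $\bar\eta=\sup_n\eta_n$. By (7), Lemma 2 and the normalization, both $|u_n|$ and $|\Delta u_n|$ are at most $U(\bar\eta)$. Evaluating (7) at $p_0$ shows that $\rho_n$ is bounded. By A2 and (8) there is then a constant $M$ with
$$\gamma_n(K)\le\int(c+\tau)\,d\gamma_n\le\rho_n+1\le M. \tag{10}$$
We can thus select $n_1<n_2<\cdots$ from the given set so that $r^{n_k}\to\tilde r$, $\rho_{n_k}\to\rho^*$, and $\gamma_{n_k}\to\mu$ weakly. From (8) and A1 we obtain $\int\tau\,d\mu=1$ and $\int c\,d\mu\le\rho^*$.

Next we prove flow balance. Let $h_k$ be the hat of $(r^{n_k},b^{n_k})$. Formula (2) is jointly continuous in $(r,b,x)$ wherever $b_1<b_2<b_3$, and $X$ is compact. Hence $h_k\to h_{\tilde r,\tilde b}$ uniformly, and $\|h_k-h_{k-1}\|_\infty\to0$. By (3) we have $h_{k-1}\in V_{n_k}$. For every $(r,b)\in\mathcal R$, relations (6), (9) and (10) give in turn
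$$\begin{aligned}
\Big|\int\Delta h_{r,b}\,d\gamma_{n_k}\Big|
&\le\Big|\int\Delta h_k\,d\gamma_{n_k}\Big|+\epsilon_{n_k}\\
&=\Big|\int\Delta(h_k-h_{k-1})\,d\gamma_{n_k}\Big|+\epsilon_{n_k}\\
&\le2M\|h_k-h_{k-1}\|_\infty+\epsilon_{n_k}\ \longrightarrow\ 0.
\end{aligned}\tag{11}$$
Since $\Delta h_{r,b}$ is continuous, $\int\Delta h_{r,b}\,d\mu=0$. By Lemma 1, $\mu$ is feasible for (P).

Finally, $u=\limsup_ku_{n_k}$ is bounded and measurable. We write (7) as
$$\tau(x,a)\rho_{n_k}+u_{n_k}(x)\le c(x,a)+\eta_{n_k}+u_{n_k}(s(x,a))$$
and take upper limits, which shows that $(\rho^*,u)$ is feasible for (D). Since $\int c\,d\mu\le\rho^*$, weak duality forces equality, and both solutions are optimal. □

The proof uses (6) only to compare the generated hats with those of $\mathcal R$. For a restricted version of the algorithm, the hypothesis on the breakpoints can therefore be dropped.

**Corollary 1.** Assume A1–A3, and restrict both the choice and the supremum in step 2 of Algorithm 2 to $\mathcal R$. Then the conclusions of Theorem 1 hold for every run. In particular, (P) and (D) are solvable and have the same value.

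*Proof.* The generated triples have the form $(t,\Omega,\Omega+1)$ with $|t|\le\Omega/2$, so a subsequence converges to a triple of distinct points. The proof of Theorem 1 applies unchanged. A run exists by Proposition 1. □

In this setting the strong duality theorem of Adelman and Klabjan (2005) is thus a consequence of the convergence proof.
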